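# The Oracle Complexity of Verifying Accuracy Certificates in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy certificate turns the cuts collected by a convex optimization method into a lower bound on the minimum. The bound is only as reliable as the cuts, and recomputing them can cost as much as solving the problem. We determine how many oracle calls are needed to verify a lower bound supplied by an untrusted solver. For every compact convex domain or superlinear regularizer, and every symmetric bound on the variation of subgradients, the answer equals a simplex dimension up to absolute constants. For an average of $n$ components, the cost increases additively by $n$. One randomized audit attains this bound in all geometries, and no interactive protocol does better. On the radius-$R$ ball of any norm, a $G$-Lipschitz problem is verified to accuracy $\varepsilon$ with $\Theta(\min\{d,RG/\varepsilon\})$ calls, even if only function values are available. In Euclidean space we determine the cost at every confidence level in terms of Kolmogorov widths. We also give a three-message protocol whose communication does not depend on the length of the certificate.

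## 1 Introduction

A convex optimization method can stop safely once it holds a lower bound close to its best objective value. Such bounds usually come from cuts. An oracle call to a convex function $h$ at $x_i$ returns an affine function

$$\ell_i(x)=h(x_i)+\langle a_i,x-x_i\rangle\le h(x),\qquad a_i\in\partial h(x_i).$$

The minimum of any weighted average of cuts lies below the minimum of $h$. The cuts and their weights form an accuracy certificate (Nemirovski et al., 2010).

Gladin (2026) considers a worker that produces cuts and a separate service that evaluates the certificate. The worker sends projected slopes and bounds on the discarded parts, and the lower bound survives any adaptive choice of subspaces. One hypothesis remains: every record must be true. A single false record, caused by a fault, a heuristic oracle, or a dishonest worker, can invalidate the bound. The service could repeat the oracle calls. On a Euclidean ball, however, the shortest certificate may have order $(RG/\varepsilon)^2$ cuts, which is the cost of solving the problem again.

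This leads to our question: *how many oracle calls of its own does the service need before it can believe the bound?* We answer it up to absolute constants in every geometry. The table gives three special cases for a single $G$-Lipschitz function. The costs of solving are classical (Nemirovski and Yudin, 1983). The verification costs follow from our theorems.

| Problem | Solve | Verify with no error | Verify with error $1/10$ |
|---|---|---|---|
| Euclidean ball, large $d$ | $(RG/\varepsilon)^2$ | $(RG/\varepsilon)^2$ | $RG/\varepsilon$ |
| Quadratic regularizer, large $d$ | $G^2/(\lambda\varepsilon)$ | $G^2/(\lambda\varepsilon)$ | $G/\sqrt{\lambda\varepsilon}$ |
| $\ell_\infty$ ball, $\varepsilon\le RG/32$ | $d\log(RG/\varepsilon)$ | $d$ | $\min\{d,RG/\varepsilon\}$ |

**Contributions.**

- We prove that verification costs $\Theta(n+D)$ component-oracle calls, where $n$ is the number of components and $D$ is a simplex dimension. The lower bound allows unlimited interaction.
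- We attain the bound with an audit that applies to the certificate of any method and needs no knowledge of the subgradient geometry.
- For a Euclidean ball or a quadratic regularizer, we determine the cost for every subgradient set and every error probability $\delta\le1/10$. Confidence enters through $\sqrt{\log(1/\delta)}$, and $\delta=0$ recovers the size of classical certificates.
- In the Euclidean setting, we reduce communication to nearly one vector per oracle call. On bounded domains, we show that function values are as good as subgradients.

**Relation to prior work.** Certificates are constructed by Teo et al. (2010), Nemirovski et al. (2010), Gladin and Dvurechensky (2025), and Burns and Liang (2026). These works and Gladin (2026) take the recorded oracle information as correct. Carathéodory's theorem and its approximate versions shorten a certificate (Pisier, 1981; Reis and Rothvoss, 2022), which bounds the cost of error-free verification. The cost of *solving* problems in nonstandard geometries is studied by Bullins et al. (2026).

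Checking a claim by a few random probes is an established idea (Ergün et al., 2004; Rothblum et al., 2013; Gur and Rothblum, 2018). It has been applied to statistical learning (Goldwasser et al., 2021; Ngo and Kim, 2026). In particular, it is known that a bounded mean can be checked with $O(1/\varepsilon)$ probes, and the same reasoning gives the plain $O(RG/\varepsilon)$ upper bound. Our contribution is the matching characterization for all geometries and, in Euclidean space, all confidence levels.

Several tools are borrowed. The audit scores are sensitivities in the sense of Langberg and Schulman (2010), and we bound their sum by a random selection argument in the style of Bourgain and Tzafriri (1987). The lower bound is a block-sensitivity argument, as in randomized certificate complexity (Aaronson, 2008). The Euclidean audit uses the Gaussian projection of Rothvoss (2017), analyzed with the divergence formula of Meyer and Woodroofe (2000). Its sub-Gaussian guarantee is related to kernel thinning (Dwivedi and Mackey, 2024).

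**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[s]_+=\max\{s,0\}$, and $I_X$ is the convex indicator of $X$. Logarithms are natural, with $\log(1/0)=\infty$. The letters $C,C_0$ and the symbols $O,\Theta$ involve only absolute constants.

## 2 The problem and audited certificates

Consider

$$F_*=\inf_{x\in\mathbb R^d}\{F(x):=\Psi(x)+h(x)\},\qquad h=\frac1n\sum_{c=1}^n h_c .$$

The known part $\Psi$ is proper, closed, and convex, with $\Psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. This covers indicators of compact convex sets and strongly convex regularizers. Each $h_c:\mathbb R^d\to\mathbb R$ is convex. An oracle call at $(c,x)$ returns $h_c(x)$ and one subgradient, and repeated calls give the same answer. The case $n=1$ is the usual first-order model.

Let $\mathcal G=-\mathcal G$ be a compact convex set. The problem class consists of all $h$ for which any two subgradients of the same component differ by an element of $\mathcal G$. For $G$-Lipschitz components, the dual ball of radius $2G$ will do.

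**Verification.** The service knows $\Psi$, $\mathcal G$, $n$, a tolerance $\varepsilon>0$, and a claimed bound $L$. It may use private randomness, call the oracle, and exchange arbitrary messages with a worker of unlimited power. A protocol has *error* $\delta$ if the following hold for every problem in the class and every oracle:

- If $F_*\ge L+2\varepsilon$, an honest worker makes the service accept with probability at least $2/3$.
- If $F_*<L$, no worker makes it accept with probability greater than $\delta$.

The cost of a protocol is the worst-case expected number of calls made by the service in the first case. Let $V_\delta$ be the infimum of this cost. Evaluating $F$ at an incumbent takes $n$ more calls and turns the verified bound into a stopping gap.

**The simplex dimension.** Let $X_\varepsilon(a)$ be the set of $\varepsilon$-minimizers of $\Psi+\langle a,\cdot\rangle$. Define $D=D(\Psi,\mathcal G,\varepsilon)$ as the largest $m$ for which there are $a\in\mathbb R^d$, points $y_1,\dots,y_m\in X_\varepsilon(a)$, and affine functions $\phi_1,\dots,\phi_m$ with slopes in $\mathcal G$ such that

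$$\phi_j(y_i)=m\varepsilon\,\mathbf 1\{i=j\}.\tag{1}$$

The points are affinely independent, so $1\le D\le d+1$. If $\Psi=I_X$, one can take $a=0$. Then $D$ is the largest number of vertices of a simplex in $X$ whose centroid is at distance at least $\varepsilon$ from the affine hull of each facet. Distance is measured in the seminorm $\max_{g\in\mathcal G}\langle g,\cdot\rangle$.

**Theorem 1.** *For all $\Psi$, $\mathcal G$, $n$, and $\varepsilon$,*

$$\frac{n+D}{130}\le V_{1/10}\le150\,(n+D+1).$$

The proof is in Appendix A.4. We now describe the audit that attains the upper bound.

**Records and scores.** A record consists of a component $c_i$, a point $x_i$, and an affine function $\ell_i$ with slope $a_i$. It claims that $\ell_i$ is the oracle's cut at $(c_i,x_i)$. Nonnegative weights $\alpha$ are *admissible* if $\sum_{i:c_i=c}\alpha_i=1/n$ for every $c$. Records of weight zero are dropped. Put

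$$\ell^\alpha=\sum_i\alpha_i\ell_i,\qquad a^\alpha=\sum_i\alpha_ia_i,\qquad L(\alpha)=\min_x\{\Psi(x)+\ell^\alpha(x)\}.$$

True records give $L(\alpha)\le F_*$. A *certificate with margin $\varepsilon$* is a finite list of records with admissible weights and $L(\alpha)\ge L+\varepsilon$. The service can check this property without the oracle.

If the claimed bound is false, some point $y$ and its component values $t_c=h_c(y)$ lie in the convex set

$$\mathcal Z=\Big\{z=(y,t)\in\mathbb R^d\times\mathbb R^n:\ \Psi(y)+\frac1n\sum_ct_c\le L\Big\}.$$

Each $z\in\mathcal Z$ contradicts some of the cuts. The score of a record is the largest share of such a contradiction that it can carry:

$$Z_i(z)=\ell_i(y)-t_{c_i},\qquad M(z)=\sum_i\alpha_i[Z_i(z)]_+,\qquad \sigma_i=\sup_{z\in\mathcal Z}\frac{\alpha_i[Z_i(z)]_+}{M(z)}.\tag{2}$$

The margin ensures that $M(z)\ge\varepsilon$.

> **Algorithm 1: Audit by scores**
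>
> 1. Reject unless the message is a certificate with margin $\varepsilon$.
> 2. Select each record independently with probability $\min\{1,\sigma_i\log(1/\delta)\}$.
> 3. Call the oracle for the selected records. Accept if every answer matches.

**Theorem 2.** *Algorithm 1 accepts every true certificate with margin $\varepsilon$. If $F_*<L$, it accepts with probability at most $\delta$, for arbitrary convex components and arbitrary records. If recorded slopes of the same component differ by elements of $\mathcal G$, then*

$$\sum_i\sigma_i\le64\,(n+D+1).\tag{3}$$

The proof is in Appendix A.2. The algorithm never uses $\mathcal G$, so (3) holds for all valid choices of $\mathcal G$ at once. The bound depends neither on the number of records nor on their weights.

The certificate weights are not a substitute for the scores.

**Example 1.** Let $n=d=1$, $\Psi=I_{[-1,1]}$, $0<\varepsilon<1/2$, and $L=-\varepsilon$. The cuts $x$ and $-2\varepsilon x$, with weights proportional to $2\varepsilon$ and $1$, give $L(\alpha)=0$. If the true function is $h(x)=-2\varepsilon x$, then $F_*<L$. The only false record has weight below $2\varepsilon$, so sampling by weight needs order $1/\varepsilon$ draws to find it. Both scores equal one, as the points $z=(\pm1,L)$ show.

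In the standard Lipschitz setting, the choice of norm has no effect on the cost.

**Corollary 3.** *Let $\Psi$ be the indicator of the radius-$R$ ball of any norm on $\mathbb R^d$, and let $\mathcal G$ be the dual ball of radius $G$. Then*

$$V_{1/10}=\Theta\big(n+\min\{d,RG/\varepsilon\}\big).$$

*For the $\ell_\infty$ norm with $n=1$ and $\varepsilon\le RG/32$, in contrast, $V_0=\Theta(d)$.*

The proof is in Appendix A.4. The hard instances are $G$-Lipschitz.

**Computational cost.** For $s\ge0$, we have $\sigma_i\le s$ exactly when the convex function $sM-\alpha_iZ_i$ is nonnegative on $\mathcal Z$. Testing this is an explicit convex program and uses no oracle call. Overestimating the scores is safe. With $N$ records, rounding them up to $\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$ gives a total of at most $2\sum_i\sigma_i+1$.

**Use with optimization methods.** The worker may run any method that records its cuts, and it makes no additional calls. A full-gradient step contributes $n$ component records. The audit then costs $O(1+D/n)$ passes over the components at fixed confidence. When $d\le n$, this is a constant number of passes at every accuracy.

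## 3 An audit with adaptive dimension

We now take $\Psi$ to be the indicator of the Euclidean ball of radius $R$, or $\Psi(x)=\lambda\|x\|^2/2$. In the second case put $R=\sqrt{2\varepsilon/\lambda}$, so that $X_\varepsilon(0)$ is the radius-$R$ ball in both cases. Independent sampling pays a factor $\log(1/\delta)$ for confidence. A correlated sample does better.

**Thinning a certificate.** Given a certificate with margin $\varepsilon$, set $x^\circ=0$ for the ball and $x^\circ=-a^\alpha/\lambda$ for the quadratic. Then

$$\Psi(y)+\ell^\alpha(y)\ge L+\frac\varepsilon R\|y-x^\circ\|\qquad\text{for all }y.\tag{4}$$

For the quadratic, this holds because the left side is at least $L+\varepsilon+\varepsilon\|y-x^\circ\|^2/R^2$.

Fix one recorded slope $\bar a_c$ for each component. The next procedure removes records at random while keeping the aggregate cut nearly unchanged in any fixed direction. The vectors $x^\circ$ and $\bar a_c$ stay fixed throughout.

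> **Algorithm 2: Thinning to at most $q$ records**
>
> While the number $N$ of positive weights exceeds $q$:
>
> 1. Take the $m=\lceil N/2\rceil$ smallest positive weights. Let $A$ have the corresponding columns $\alpha_i(a_i-\bar a_{c_i})$.
> 2. Let $W$ consist of the vectors $v\in\mathbb R^m$ that are orthogonal to the top $\lfloor m/4\rfloor$ eigenvectors of $A^\top A$ and satisfy $\sum_i\alpha_iv_i\ell_i(x^\circ)=0$ and $\sum_{i:c_i=c}\alpha_iv_i=0$ for every $c$.
> 3. Draw a standard Gaussian $\xi\in\mathbb R^m$. Let $v$ be the Euclidean projection of $4\xi$ onto $W\cap[-1,1]^m$. Redraw until at least $m/10$ coordinates of $v$ equal $-1$.
> 4. Replace the chosen weights by $\alpha_i(1+v_i)$.

**Lemma 4.** *Suppose all vectors $a_i-\bar a_{c_i}$ lie within distance $\tau$ of a subspace of dimension at most $k$, and $q\ge16(n+k+1)$. Algorithm 2 returns admissible weights $\hat\alpha$ on at most $q$ records, and*

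$$\ell^{\hat\alpha}(y)=\ell^\alpha(y)+\langle\zeta,y-x^\circ\rangle\qquad\text{with}\qquad\|\zeta\|\le C_0\tau/\sqrt q .$$

*For every fixed unit vector $u$ and every $s>0$,*

$$\Pr\{|\langle\zeta,u\rangle|>C_0s\tau/q\}\le2e^{-s^2}.\tag{5}$$

The proof is in Appendix B.1. The service thins the certificate and checks every remaining record. A classical certificate must control $\zeta$ in all directions, at scale $\tau/\sqrt q$. The audit only needs the direction of a true minimizer, where the scale is $\tau/q$. That direction is unknown, but it is fixed before the service draws its randomness.

**Low-dimensional gradient structure.** Let

$$\tau_k=\min_{\dim S\le k}\ \max_{g\in\mathcal G}\operatorname{dist}(g,S),\qquad\rho_k=R\tau_k/\varepsilon,$$

where $S$ ranges over linear subspaces. The numbers $\tau_k$ are the Kolmogorov widths of $\mathcal G$.

**Theorem 5.** *For the Euclidean ball and the quadratic regularizer, every $\mathcal G$, and every $0\le\delta\le1/10$,*

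$$V_\delta=\Theta(n+Q_\delta),\qquad Q_\delta=\min_{k\ge0}\Big\{k+\rho_k\min\big\{\rho_k,\sqrt{\log(1/\delta)}\big\}\Big\}.$$

The proof is in Appendix B.2. The service need not know $\mathcal G$ to obtain a valid audit. Any subspace and its measured residuals give a safe value of $q$, including the subspace discovered by the rule of Gladin (2026).

For illustration, let $n=1$ and $\tau_k=\Theta(G(k+1)^{-p})$ in large dimension, with $p>0$ fixed. Making all residuals smaller than $\varepsilon/R$ requires order $(RG/\varepsilon)^{1/p}$ directions. Error-free verification costs order $(RG/\varepsilon)^{2/(2p+1)}$ calls, and a randomized audit costs order $(RG/\varepsilon)^{1/(p+1)}$. The constants here depend on $p$.

## 4 Audits with limited resources

### 4.1 Limited communication

So far the service receives the whole certificate. In the setting of Section 3, the worker can do the thinning instead. The following protocol adapts the device of sending block sums and opening a random block (Gur and Rothblum, 2018).

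1. The worker thins its certificate $J=\lceil q\log q\rceil$ times. It sends $\ell^\alpha$ and the deviations $\zeta_1,\dots,\zeta_J$.
2. The service checks that $L(\alpha)\ge L+\varepsilon$ and that
$$\Big\|\frac1J\sum_{j=1}^J\zeta_j\zeta_j^\top\Big\|\le\frac{\varepsilon^2}{10R^2}.\tag{6}$$
It sends a uniformly random index $j$.
3. The worker sends the components, points, and weights of the $j$th thinning, at most $q$ of each. The service calls the oracle. It accepts if the weights are admissible and the resulting aggregate equals $\ell^\alpha+\langle\zeta_j,\cdot-x^\circ\rangle$.

**Theorem 6.** *For a suitable $q=O(n+\min_k\{k+\rho_k\})$, this protocol has error $1/10$. It makes $O(V_{1/10})$ oracle calls and transmits $O(dq\log q)$ real numbers.*

The proof is in Appendix C.1. For $n=1$ and no low-dimensional structure, about $RG/\varepsilon$ vectors replace a certificate that may need $(RG/\varepsilon)^2$ cuts.

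### 4.2 Function values only

A claimed gradient can be tested along one random direction, in the spirit of Freivalds (1977).

**Theorem 7.** *Suppose that $\operatorname{dom}\Psi$ is bounded and $\delta>0$. Theorems 1 and 5 remain true, with other absolute constants, when the service's oracle returns only the values $h_c(x)$.*

The proof is in Appendix C.2. Thus $O(1+RG/\varepsilon)$ function values verify a lower bound for a Lipschitz convex function on any norm ball, in any dimension.

## 5 Discussion

A service can trust a certificate after recomputing only a small part of it. The number of records to check is determined by how many cuts can each be indispensable, and the simplex dimension measures that number. Interaction cannot reduce the number of calls by more than a constant factor. In Euclidean space it does remove the need to transmit the whole certificate.

The results assume exact arithmetic and a reproducible oracle that returns one subgradient. They concern the service's calls and do not accelerate the worker. The dependence on $\delta$ is shown to be sharp only in the Euclidean setting. We do not claim that the communication in Theorem 6 is optimal: it includes ambient vectors, which a trusted worker can avoid sending (Gladin, 2026).

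## References

- S. Aaronson (2008). Quantum certificate complexity. *J. Comput. Syst. Sci.* 74.
- J. Bourgain and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.
- B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina (2026). The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687.
- M. X. Burns and J. Liang (2026). Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321.
- R. Dwivedi and L. Mackey (2024). Kernel thinning. *J. Mach. Learn. Res.* 25.
- F. Ergün, R. Kumar, and R. Rubinfeld (2004). Fast approximate probabilistically checkable proofs. *Inform. and Comput.* 189.
- R. Freivalds (1977). Probabilistic machines can use less running time. *IFIP Congress*.
- E. Gladin (2026). Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
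- E. Gladin and P. Dvurechensky, with A. Gasnikov (2025). Accuracy certificates for convex minimization with inexact oracle. *J. Optim. Theory Appl.*
- S. Goldwasser, G. Rothblum, J. Shafer, and A. Yehudayoff (2021). Interactive proofs for verifying machine learning. *ITCS*.
- T. Gur and R. Rothblum (2018). Non-interactive proofs of proximity. *Comput. Complexity* 27.
- M. Langberg and L. Schulman (2010). Universal ε-approximators for integrals. *SODA*.
- M. Meyer and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.
- A. Nemirovski, S. Onn, and U. Rothblum (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- M. Ngo and M. P. Kim (2026). Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528.
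- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- V. Reis and T. Rothvoss (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv preprint.
- G. Rothblum, S. Vadhan, and A. Wigderson (2013). Interactive proofs of proximity: delegating computation in sublinear time. *STOC*.
- T. Rothvoss (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46.
- D. Spielman and N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190.
- C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. Le (2010). Bundle methods for regularized risk minimization. *J. Mach. Learn. Res.* 11.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

## A Detailed proofs for general domains

### A.1 Existence of true certificates

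**Lemma 8.** *If $F_*\ge L+2\varepsilon$, there is a true certificate with margin $\varepsilon$. Its points can be chosen so that every component is differentiable at them.*

*Proof.* Let $\Omega$ be the dense set where all components are differentiable. For $x\in\Omega$, let $\ell_x$ be the average of their cuts at $x$. Subgradients are locally bounded, so $\ell_x(y)\to h(y)$ as $x\to y$. Hence the compact sets

$$\{y:\Psi(y)+\ell_x(y)\le L+\varepsilon\},\qquad x\in\Omega,$$

have empty intersection, and so do finitely many of them. For these points, $\Psi+\max_j\ell_{x_j}\ge L+\varepsilon$ everywhere. The minimax theorem gives a convex combination of the $\ell_{x_j}$ with the same property. Dividing each weight equally among the $n$ components gives admissible weights. ∎

### A.2 Proof of Theorem 2

True records always match the oracle. Put $e(y)=\Psi(y)+\ell^\alpha(y)-L(\alpha)\ge0$. For $z=(y,t)\in\mathcal Z$, admissibility and the margin give

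$$\sum_i\alpha_iZ_i(z)=\ell^\alpha(y)-\frac1n\sum_ct_c\ge\varepsilon+e(y).$$

Since $|s|=2[s]_+-s$, it follows that

$$M(z)\ge\varepsilon+e(y),\qquad\sum_i\alpha_i|Z_i(z)|\le2M(z).\tag{7}$$

**Error probability.** Suppose $F(y)<L$. Then $z=(y,h_1(y),\dots,h_n(y))\in\mathcal Z$. Every record with $Z_i(z)>0$ is false, because its cut exceeds its component at $y$. By (2), the scores of these records sum to at least one. The probability of selecting none of them is therefore at most $e^{-\log(1/\delta)}=\delta$.

**The sum of the scores.** Choose any point $z_i=(y_i,t^{(i)})\in\mathcal Z$ for each record, and put

$$M_i=M(z_i),\qquad s_i=\frac{\alpha_i[Z_i(z_i)]_+}{M_i}\in[0,1],\qquad T=\sum_is_i.$$

It suffices to bound $T$. Suppose that $T>64(n+D+1)$. We construct a system (1) with $D+1$ points in three steps.

*Step 1: select a diagonally dominant matrix.* Let $I_0=\{i:s_i\ge\alpha_iT/2\}$. The weights sum to one, so $T_0:=\sum_{i\in I_0}s_i\ge T/2$. For $i,j\in I_0$ define

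$$w_j=\frac{\alpha_j}{s_j}\le\frac2T,\qquad B_{ij}=\frac{w_jZ_j(z_i)}{M_i}.$$

Then $B_{ii}=1$, and (7) gives $\sum_js_j|B_{ij}|\le2$ for every $i$. Form a random set $I$ by including each $i\in I_0$ independently with probability $s_i/16$. We have

$$\mathbb E\Big[|I|-4\sum_{i,j\in I,\ i\ne j}|B_{ij}|\Big]\ge\frac{T_0}{16}-\frac{8T_0}{256}\ge\frac T{64}.$$

Fix a set $I$ for which the bracket is at least $T/64$. Delete every $j$ with $\sum_{i\in I\setminus\{j\}}|B_{ij}|>1/4$. The number deleted is at most four times the total off-diagonal mass. The remaining set $I_1$ thus has at least $T/64$ elements, hence at least $n+D+2$, and

$$\sum_{i\in I_1\setminus\{j\}}|B_{ij}|\le\frac14\qquad(j\in I_1).\tag{8}$$

*Step 2: eliminate the component values and invert.* For each component occurring in $I_1$, choose as reference one of its indices in $I_1$ with the largest $w_j$. Write $j^*$ for the reference of the component of $j$. Let $I_2\subset I_1$ consist of $D+2$ indices that are not references.

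For $j\in I_2$, the affine function $\chi_j=w_j(\ell_j-\ell_{j^*})$ has slope in $(2/T)\mathcal G$. The variable $t$ cancels in $Z_j-Z_{j^*}$, so for $i,j\in I_2$,

$$\chi_j(y_i)=M_iK_{ij},\qquad K_{ij}:=B_{ij}-\frac{w_j}{w_{j^*}}B_{ij^*}.$$

By (8), each column of $K$ minus the identity has $\ell_1$ norm at most $1/2$. The Neumann series shows that $K$ is invertible and that the columns of $K^{-1}$ have $\ell_1$ norm at most $2$. The functions $\psi_l=\sum_j(K^{-1})_{jl}\chi_j$ therefore have slopes in $(4/T)\mathcal G$ and satisfy

$$\psi_l(y_i)=M_i\mathbf 1\{i=l\}\qquad(i,l\in I_2).$$

*Step 3: move the points into one sublevel set.* Let $x^\alpha$ minimize $\Psi+\ell^\alpha$, and put

$$y_i'=x^\alpha+\frac{\varepsilon}{M_i}(y_i-x^\alpha).$$

Convexity and (7) give $e(y_i')\le\varepsilon e(y_i)/M_i\le\varepsilon$. Thus $y_i'\in X_\varepsilon(a^\alpha)$, and

$$\psi_l(y_i')=\varepsilon\mathbf 1\{i=l\}+(1-\varepsilon/M_i)\,\psi_l(x^\alpha).$$

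Let $l_0$ maximize $|\psi_l(x^\alpha)|$, and choose $\theta_l\in[-1,1]$ with $\psi_l(x^\alpha)=\theta_l\psi_{l_0}(x^\alpha)$. Set $\phi_l=(D+1)(\psi_l-\theta_l\psi_{l_0})$. For $i,l\in I_2\setminus\{l_0\}$,

$$\phi_l(y_i')=(D+1)\varepsilon\,\mathbf 1\{i=l\}.$$

The slopes lie in $(8(D+1)/T)\mathcal G\subseteq\mathcal G$. This is a system (1) with $D+1$ points, contrary to the definition of $D$. ∎

### A.3 A lower bound for interactive protocols

**Lemma 9.**

*(a) For $\delta\le1/10$, we have $V_\delta\ge n/2$.*

*(b) Let $m$ be a multiple of $n$, let $r$ be an integer with $1\le r\le m/4$, and let $a\in\mathbb R^d$. Let $\phi_1,\dots,\phi_m$ be affine with slopes in $\mathcal G/2$, and let $\bar\phi$ be their average. Suppose that for every $r$-element set $U\subseteq\{1,\dots,m\}$ there is $y_U\in X_\varepsilon(a)$ with*

$$\phi_j(y_U)=0\quad(j\notin U),\qquad\bar\phi(y_U)\ge4\varepsilon.$$

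*Then $V_\delta\ge m/12$ for every $\delta<4^{-r}/2$.*

*Proof.* (a) Take all $h_c=0$ and $L=\min\Psi-2\varepsilon$. In a protocol of cost $q$, some component is queried with probability at most $q/n$. Replace that component by the constant $-3n\varepsilon$, and let the worker behave as before. The claim is now false, yet it is accepted with probability at least $2/3-q/n$. Hence $q\ge n/2$.

(b) Split $\{1,\dots,m\}$ into equal groups $P_1,\dots,P_n$, and put $\phi_0=0$. For $U\subseteq\{1,\dots,m\}$ define

$$h_c^U(x)=\langle a,x\rangle-\bar\phi(x)+\max_{j\in\{0\}\cup(P_c\setminus U)}\phi_j(x).$$

These functions belong to the class. Let the oracle report the piece with the smallest maximizing index.

Put $\mu=\min_x\{\Psi(x)+\langle a,x\rangle\}$ and $L=\mu-2\varepsilon$. A maximum is at least an average, so $F^\emptyset_*\ge\mu=L+2\varepsilon$. For $|U|=r$,

$$F^U(y_U)\le\mu+\varepsilon-4\varepsilon<L.$$

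Suppose a protocol has cost below $m/12$, and run it on $h^\emptyset$ with the honest worker. By Markov's inequality, with probability at least $2/3-1/6=1/2$ it accepts after at most $m/2$ calls. In that event, an independent uniformly random $r$-element set avoids all reported indices with probability at least

$$\prod_{j=0}^{r-1}\frac{m/2-j}{m-j}\ge4^{-r}.$$

So for some fixed $U$, the run accepts without reporting an index in $U$ with probability at least $4^{-r}/2$.

Removing pieces that were not reported changes no oracle answer. On this event, the run on $h^U$ with the same worker strategy and the same randomness is identical. A false claim is therefore accepted with probability greater than $\delta$. ∎

### A.4 Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Lemma 8 and Theorem 2 give the upper bound, since $64\log10<150$.

If $D<64n$, Lemma 9(a) gives $V_{1/10}\ge n/2\ge(n+D)/130$. Otherwise let $m$ be the largest multiple of $n$ not exceeding $D/8$, so that $m\ge7D/64\ge7$. Keep $m$ points and functions from a system (1) of size $D$, and halve the functions. Then $\bar\phi(y_i)=D\varepsilon/(2m)\ge4\varepsilon$. Lemma 9(b) with $r=1$ gives

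$$V_{1/10}\ge\frac{7D}{768}\ge\frac{n+D}{130}.\qquad∎$$

*Proof of Corollary 3.* In a system (1) with $m\ge2$, we have $m\varepsilon=\phi_1(y_1)-\phi_1(y_2)\le2RG$. Conversely, Auerbach's lemma provides $d$ unit vectors with biorthogonal functionals of unit dual norm. Scaling them gives

$$\min\{d,\lfloor RG/\varepsilon\rfloor\}\le D\le\min\{d+1,\,1+2RG/\varepsilon\}.$$

Theorem 1 proves the first claim. Here $a=0$, so the instances of Lemma 9 have all slopes in $\mathcal G$.

For the $\ell_\infty$ ball, Lemma 8 and Carathéodory's theorem give a true certificate with at most $d+2$ records. Hence $V_0\le d+2$. For $d\ge4$, apply Lemma 9(b) with $m=4\lfloor d/4\rfloor$, $r=m/4$, $\phi_j(x)=Gx_j/2$, and $y_U=R\mathbf 1_U$. Since $\bar\phi(y_U)=RG/8\ge4\varepsilon$, we get $V_0\ge m/12$. Lemma 9(a) covers $d<4$. ∎

## B The Euclidean construction

### B.1 Proof of Lemma 4

**The change in one round.** Since $q<N\le2m$, we have $n+k+1\le m/8$. Hence $\dim W\ge m/2$.

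Each chosen weight is at most $2/N$. So $A$ is the sum of a matrix of rank at most $k$ and a matrix of squared Frobenius norm at most $4m\tau^2/N^2$. The singular value of $A$ with index $\lfloor m/4\rfloor+1$ therefore has square at most

$$\frac{4m\tau^2/N^2}{\lfloor m/4\rfloor+1-k}\le\frac{32\tau^2}{N^2}.$$

Consequently,

$$\|Av\|\le\frac{6\tau}N\|v\|\qquad(v\in W).\tag{9}$$

The update keeps the weights admissible. By the equations defining $W$, it changes the aggregate cut by $\langle Av,y-x^\circ\rangle$. Since $\|v\|\le\sqrt N$, we have $\|Av\|\le6\tau/\sqrt N$.

**A draw succeeds with constant probability.** Projection onto a polytope is piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the direction space of the smallest face containing the image. Here that space is

$$W_v=\{w\in W:w_i=0\text{ whenever }|v_i|=1\}.$$

Gaussian integration by parts gives

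$$4\,\mathbb E\dim W_v=\mathbb E\langle\xi,v\rangle\le\mathbb E\|\xi\|_1\le0.8\,m.$$

The number of coordinates with $|v_i|=1$ is at least $m/2-\dim W_v$, so its mean is at least $0.3m$. By symmetry, the mean number of coordinates equal to $-1$ is at least $0.15m$. This number never exceeds $m$, so it is at least $m/10$ with probability at least $1/20$.

**Tails in a fixed direction.** Fix a unit vector $u$. Projection is nonexpansive, so by (9) the map $\xi\mapsto\langle Av,u\rangle$ is $(24\tau/N)$-Lipschitz. It is odd and thus has mean zero. Gaussian concentration, followed by conditioning on a successful draw, gives

$$\Pr\{|\langle Av,u\rangle|>24s\tau/N\}\le40e^{-s^2/2}.$$

Write $\|Y\|_{\psi_2}=\inf\{b>0:\mathbb Ee^{Y^2/b^2}\le2\}$. Conditionally on the past, the tail bound gives $\|\langle Av,u\rangle\|_{\psi_2}\le C\tau/N$.

**Summing the rounds.** Each round divides $N$ by at least $\gamma=20/19$. For every $j\ge0$, at most one round therefore starts with $q\gamma^j<N\le q\gamma^{j+1}$. Let $\zeta^{(j)}$ be its vector $Av$, or zero if there is no such round. Then

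$$\|\zeta^{(j)}\|\le\frac{6\tau}{\sqrt{q\gamma^j}},\qquad\|\langle\zeta^{(j)},u\rangle\|_{\psi_2}\le\frac{C\tau}{q\gamma^j}.$$

Sum over $j$ using the triangle inequality for both norms. For $\zeta=\sum_j\zeta^{(j)}$, this gives $\|\zeta\|\le C_0\tau/\sqrt q$ and $\|\langle\zeta,u\rangle\|_{\psi_2}\le C_0\tau/q$. Markov's inequality yields (5). ∎

### B.2 Proof of Theorem 5

Write $Q=Q_\delta$ and $\Lambda=\log(1/\delta)$.

**Upper bound.** Let $k$ attain the minimum in $Q$, and let $S$ attain the width $\tau_k$. The honest worker sends the certificate of Lemma 8. The service checks its margin and checks that every $a_i-\bar a_{c_i}$ is within $\tau_k$ of $S$. It then thins to $q=\lceil C(n+Q)\rceil$ records and compares each with the oracle. True certificates are always accepted.

Suppose $F(y)<L$. If no retained cut exceeds its component at $y$, then $\Psi(y)+\ell^{\hat\alpha}(y)<L$. By (4),

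$$\langle\zeta,y-x^\circ\rangle<-\frac\varepsilon R\|y-x^\circ\|.\tag{10}$$

This is impossible if $y=x^\circ$. If $\rho_k\le\sqrt\Lambda$, then $q\ge C\rho_k^2$. For large $C$, Lemma 4 gives $\|\zeta\|\le\varepsilon/R$, so (10) is again impossible. Otherwise $q\ge C\rho_k\sqrt\Lambda$, and (5) bounds the probability of (10) by $2e^{-2\Lambda}\le\delta$.

**Lower bound.** By Lemma 9(a), we may assume $Q\ge2^{15}n$. Take $k=\lfloor Q/2\rfloor$. The definition of $Q$ gives $\rho_k\min\{\rho_k,\sqrt\Lambda\}\ge Q/2$, and hence

$$\rho_k\ge\sqrt{Q/2},\qquad\rho_k\sqrt\Lambda\ge Q/2.\tag{11}$$

In particular, $\tau_k>0$. Choose $K=k+1$ vectors in $\mathcal G$ that span a parallelepiped of maximal volume. Each is at distance at least $\tau_k$ from the span of the others, since otherwise it could be replaced to increase the volume. Their Gram matrix $H$ thus satisfies $(H^{-1})_{jj}\le\tau_k^{-2}$. Taking the trace shows that at least $K/2$ eigenvalues of $H$ are at least $\tau_k^2/2$. So $H\succeq(\tau_k^2/2)P$ for an orthogonal projection $P$ of rank at least $K/2$.

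We use this case of the restricted invertibility theorem (Spielman and Srivastava, 2012): an orthogonal projection of rank $p$ on $\mathbb R^K$ has a principal submatrix of order at least $\lfloor p/4\rfloor$ whose least eigenvalue is at least $p/(4K)$. It provides $\lfloor K/8\rfloor$ of our vectors whose Gram matrix has least eigenvalue at least $\tau_k^2/16$.

Let $m$ be the largest multiple of $4n$ not exceeding $2^{-13}Q$. Then $2^{-14}Q\le m\le\lfloor K/8\rfloor$. Keep $m$ of the selected vectors, call them $g_1,\dots,g_m$, and put

$$\phi_j(x)=\tfrac12\langle g_j,x\rangle,\qquad r=\min\{m/4,\lfloor\Lambda/2.2\rfloor\}.$$

Since $\Lambda\ge\log10$, we have $r\ge1$. Also $\delta\le e^{-2.2r}<8^{-r}\le4^{-r}/2$.

For $|U|=r$, let $y_U$ be the minimum-norm solution of

$$\langle g_j,y_U\rangle=\frac{R\tau_k}{4\sqrt r}\,\mathbf 1\{j\in U\}\qquad(1\le j\le m).$$

The eigenvalue bound gives $\|y_U\|\le R$, so $y_U\in X_\varepsilon(0)$. Moreover, $\bar\phi(y_U)=\varepsilon\rho_k\sqrt r/(8m)$.

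If $r=m/4$, then (11) gives $\rho_k\sqrt r\ge\sqrt{Qm/8}\ge32m$. Otherwise $r\ge\Lambda/5$, and (11) gives $\rho_k\sqrt r\ge Q/(2\sqrt5)\ge32m$. In both cases $\bar\phi(y_U)\ge4\varepsilon$. Lemma 9(b) yields $V_\delta\ge m/12\ge2^{-14}Q/12$. ∎

## C Communication and function values

### C.1 Proof of Theorem 6

Suppose $F(y)<L$. If the service accepts at index $j$, then $\ell^\alpha+\langle\zeta_j,\cdot-x^\circ\rangle$ is a minorant of $h$, so $\zeta_j$ satisfies (10). By (6), this holds for at most $J/10$ indices. The first message is fixed before $j$ is drawn, so the error is at most $1/10$.

It remains to show that an honest worker can satisfy (6). Let $k$ minimize $k+\rho_k$, and set $q=\lceil C(n+k+\rho_k)\rceil$. Since $\rho\le1+\rho\min\{\rho,\sqrt{\log10}\}$ for all $\rho\ge0$, Theorem 5 gives $q=O(V_{1/10})$.

If $\tau_k=0$, all deviations vanish. Otherwise, Lemma 4 gives a positive $\kappa=O(\tau_k^2/q)$ with

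$$\|\zeta\|^2\le\kappa,\qquad\|\Sigma\|\le\kappa/q,\qquad\text{where }\Sigma=\mathbb E\zeta\zeta^\top.$$

We use the intrinsic-dimension matrix Chernoff bound (Tropp, 2015, Theorem 7.2.1). If $Y_j$ are independent positive semidefinite matrices with $\|Y_j\|\le\kappa$ and $\sum_j\mathbb EY_j\preceq H$, then

$$\mathbb E\Big\|\sum_jY_j\Big\|\le(e-1)\|H\|+\kappa\log\frac{2\operatorname{tr}H}{\|H\|}.$$

Apply it to $Y_j=\zeta_j\zeta_j^\top$ for independent thinnings, with $H=J(\Sigma+\kappa uu^\top/q)$ and $u$ any unit vector. Then $J\kappa/q\le\|H\|\le2J\kappa/q$ and $\operatorname{tr}H/\|H\|\le q+1$. As $J\ge q\log q$, the left side of (6) has mean $O(\kappa/q)=O(\tau_k^2/q^2)$.

For large $C$, Markov's inequality shows that (6) holds with probability at least $1/2$. The worker redraws until it holds, and is then always accepted. The messages contain $O(J+q)$ vectors and scalars. ∎

### C.2 Proof of Theorem 7

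The lower bounds persist because the oracle is weaker.

For the upper bounds, the service lowers every recorded cut by $\varepsilon/2$. This leaves a certificate with margin $\varepsilon/2$. It selects records by either audit, using tolerance $\varepsilon/2$ and error $\delta/2$. Keeping half of the points in (1) shows that

$$D(\Psi,\mathcal G,\varepsilon/2)\le2D(\Psi,\mathcal G,\varepsilon)+1.$$

On the ball, each $\rho_k$ doubles. So the number of selected records grows by at most a constant factor.

We replace each oracle comparison by three function values. Put

$$\Delta_i=1+\sup_{y\in\operatorname{dom}\Psi}\|y-x_i\|,\qquad\gamma_i=\frac{\delta\varepsilon}{4\sqrt d\,\Delta_i}.$$

The worker includes a step $t_i>0$ in each record. The service draws an independent uniform unit vector $u$. With $\ell_i$ denoting the original cut, it checks that

$$h_{c_i}(x_i)=\ell_i(x_i),\qquad h_{c_i}(x_i\pm t_iu)\le\ell_i(x_i\pm t_iu)+t_i\gamma_i.\tag{12}$$

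By Lemma 8, the honest worker can use points of differentiability. For small enough $t_i$, (12) then holds for every $u$.

Suppose $F(y)<L$. Appendices A.2 and B.2 show that, with probability at least $1-\delta/2$, some selected record has $\ell_i(y)-\varepsilon/2>h_{c_i}(y)$. Fix such a record and a subgradient $g\in\partial h_{c_i}(x_i)$. If the equality in (12) holds, then $\langle a_i-g,y-x_i\rangle>\varepsilon/2$, so

$$\|a_i-g\|>\frac{\varepsilon}{2\Delta_i}.$$

By convexity, the two inequalities in (12) force $|\langle g-a_i,u\rangle|\le\gamma_i$. A uniform unit vector satisfies $\Pr\{|u_1|\le s\}\le s\sqrt d$. The record therefore passes with probability at most $2\sqrt d\,\gamma_i\Delta_i/\varepsilon=\delta/2$, and the total error is at most $\delta$. ∎
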